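# The Optimal Convergence Rate of Federated Learning in OMA Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—To establish how much channel-weighted aggregation can achieve in wireless federated learning (FL), we determine the best convergence rate of any scheme over orthogonal multiple access (OMA) fading channels, for smooth strongly convex losses and large models. Under the least favourable dataset sizes, the optimal rate is the largest eigenvalue of an explicit $2\times2$ matrix formed from the condition number and the two weakest links. With many devices and equal dataset sizes, it is the slower of the noiseless rate and the rate of the weakest link. Both results hold at every signal-to-noise ratio (SNR), and both are attained by uncoded transmission with channel-dependent weights. The converse covers arbitrary interactive codes and remains valid when the number of rounds tends to infinity at a fixed, large model dimension.**

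***Index Terms* - Federated learning, channel-weighted aggregation, orthogonal multiple access, convergence rate, converse.**

## I. Introduction

In wireless FL, edge devices train a common model by sending updates to a parameter server (PS) through noisy channels. Yan, Wang, Pan and Chai [1] proposed to send normalized gradients uncoded over OMA links and to weight them by channel quality. One motivation was to escape the limit imposed by the weakest device. The bound in [1, Theorem 1] contains a constant that must exceed every inverse learning rate, so it vanishes only when the local minimizers coincide. It therefore remains to be settled how fast learning can be, which weights are best, and whether coding helps.

Particular analog schemes were analyzed in [2, 3], and the authors of [4] bounded the cost of sending stochastic gradients over a Gaussian channel. The lower bounds for unrestricted digital protocols in [5, 6] do not grow with the condition number. The round bounds in [7, 8] do, but they restrict the form of the updates, and the tight rates in [9] concern specified algorithms. The closest result is [10]. For one worker and a class of quantized gradient methods, it identifies the optimal rate as the slower of the unquantized rate and the rate of the link. The multi-worker case was left open there.

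In this paper we optimize over all schemes. Let $\kappa$ be the condition number and $\gamma_k$ the instantaneous SNR of device $k$. Define

$$\theta(\kappa)=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2,\qquad p_k=\mathbb E\left[\frac{\gamma_k}{1+\gamma_k}\right], \tag{1}$$

and order the devices so that $p_1\le p_2\le\cdots$. We prove that, for the least favourable dataset sizes, the best factor by which the optimality gap can shrink per round is

$$\lambda^*=1-\frac{p_1+p_2}{2}+\frac12\sqrt{(p_2-p_1)^2+4\theta(\kappa)^2p_1p_2}. \tag{2}$$

For many devices with equal dataset sizes, it is $\max\{\theta(\kappa),1-p_1\}$.

The schemes build on Peaceman–Rachford splitting [11, 12], randomized splitting [13], and the transmission of differences [14, 15]. The converse borrows an entropy-power recursion from networked control [16], rotationally invariant matrices from message passing [17], Gaussian side observations from [18], and the hiding principle behind the set-disjointness bound [19]. It first shows that random quadratics are hard for a bounded number of rounds. It then nests them at all scales among private decoys, so that the hardness persists indefinitely.

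## II. System Model

We consider $K\ge2$ devices that minimize

$$F(\boldsymbol w)=\sum\nolimits_{k=1}^K\alpha_kF_k(\boldsymbol w),\qquad \boldsymbol w\in\mathbb R^d, \tag{3}$$

where $\alpha_k>0$ is the known fraction of the data held by device $k$. The minimizer is $\boldsymbol w^*$ and the minimum is $F^*$. The losses are $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.

In round $t=0,1,\dots$, device $k$ sends $\boldsymbol x_k^t\in\mathbb R^d$ with $\|\boldsymbol x_k^t\|^2\le dP_k$. The PS receives

$$\boldsymbol y_k^t=h_k^t\boldsymbol x_k^t+\boldsymbol n_k^t, \tag{4}$$

where the noises $\boldsymbol n_k^t\sim\mathcal N(0,\sigma^2I)$ are independent. We write $\gamma_k^t=(h_k^t)^2P_k/\sigma^2$ and $\beta_k^t=\gamma_k^t/(1+\gamma_k^t)$. In [1] the PS knows the power scaling factors. To account for this, each device may also send $\lceil\log_2d\rceil$ error-free control bits per round.

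The downlink is error-free and unlimited. The *public record* consists of shared randomness, the current and past gains, and everything received in earlier rounds. A *scheme* lets each transmission be any measurable function of the sender's whole loss and the public record. After $T$ rounds the PS outputs a function $\hat{\boldsymbol w}$ of that record. Local computation is unrestricted.

## III. Channel-Weighted Splitting Scheme and Convergence Analysis

### A. Channel-weighted splitting scheme

Scale the losses so that $\mu L=1$. Device $k$ is assigned two linear forms with positive coefficients,

$$\mathsf u_k(\boldsymbol w,\boldsymbol g)=a_k\boldsymbol w-b_k\boldsymbol g,\qquad \mathsf v_k(\boldsymbol w,\boldsymbol g)=a_k'\boldsymbol w+b_k'\boldsymbol g.$$

All coefficients equal $1$ for $k\ge2$. Those of the weakest device are given in Appendix A. Let $\Phi_k$ map $\mathsf v_k(\boldsymbol w,\nabla F_k(\boldsymbol w))$ to $\mathsf u_k(\boldsymbol w,\nabla F_k(\boldsymbol w))$. Evaluating it takes one proximal step. The PS stores $\boldsymbol z^t=(\boldsymbol z_k^t)_k$, starting from zero, and each round proceeds as follows.

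(a) The PS broadcasts the unique solution of $\mathsf u_k(\boldsymbol w^t,\boldsymbol g_k^t)=\boldsymbol z_k^t$ for all $k$ and $\sum_k\alpha_k\boldsymbol g_k^t=0$.

(b) Each device computes its residual $\boldsymbol r_k^t=\Phi_k(\mathsf v_k(\boldsymbol w^t,\boldsymbol g_k^t))-\boldsymbol z_k^t$.

(c) Given a public bound $B_t\ge\|\boldsymbol r_k^t\|$, the device rounds $\|\boldsymbol r_k^t\|^2$ up to a positive multiple $(s_k^t)^2$ of $B_t^2/d$. It reports $s_k^t$ with its control bits and sends $\boldsymbol x_k^t=\sqrt{dP_k}\,\boldsymbol r_k^t/s_k^t$.

(d) The PS weights each signal according to its channel and updates

$$\boldsymbol z_k^{t+1}=\boldsymbol z_k^t+\hat{\boldsymbol r}_k^t,\qquad \hat{\boldsymbol r}_k^t=\frac{h_k^t\sqrt{P_k}}{(h_k^t)^2P_k+\sigma^2}\,\frac{s_k^t}{\sqrt d}\,\boldsymbol y_k^t. \tag{5}$$

(e) The bound becomes $B_{t+1}=\|(s_k^t)_k\|+C_0\|\boldsymbol z^{t+1}-\boldsymbol z^t\|$. Here $C_0$ is a Lipschitz constant of $\boldsymbol z\mapsto\boldsymbol r$, and $B_0$ bounds $\|\boldsymbol r^0\|$. Both are chosen uniformly over the admissible losses.

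### B. Convergence analysis

*1) Notations:* Let $\mathcal E_{d,T}(\alpha)$ be the infimum over schemes of the supremum of $\mathbb E[F(\hat{\boldsymbol w})]-F^*$ over losses satisfying Assumption 1. The optimal rate is described by

$$\underline\lambda(\alpha)=\liminf_{d\to\infty}\liminf_{T\to\infty}\mathcal E_{d,T}^{1/T},\qquad \overline\lambda(\alpha)=\limsup_{d\to\infty}\limsup_{T\to\infty}\mathcal E_{d,T}^{1/T}. \tag{6}$$

Let $\Lambda(\theta;x,y)$ be the largest eigenvalue of

$$M(\theta;x,y)=\begin{pmatrix}1-x&\theta x\\ \theta y&1-y\end{pmatrix}, \tag{7}$$

so that $\lambda^*=\Lambda(\theta(\kappa);p_1,p_2)$. For a group $\mathcal K$ of devices, put $\beta_{\mathcal K}^t=1-\prod_{k\in\mathcal K}(1-\beta_k^t)$ and $p_{\mathcal K}=\mathbb E\beta_{\mathcal K}^t$. The letter $C$ denotes constants independent of the dimension and the number of rounds.

*2) Assumptions:*

**Assumption 1.** *Every $F_k$ is $L$-smooth and $\mu$-strongly convex, and $\|\nabla F_k(0)\|\le1$.*

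**Assumption 2.** *The gain vectors $(h_k^t)_k$ are i.i.d. over rounds and independent of the noise. Moreover, $p_1>0$ and $\mathbb E\ln(1+\gamma_k^t)<\infty$ for all $k$.*

*3) Convergence analysis:* The first lemma gives the rate of the scheme above.

**Lemma 1.** *For every $\alpha$, $d$ and $T$, the scheme of Section III-A satisfies*

$$\mathbb E[F(\boldsymbol w^T)]-F^*\le C\left(\lambda^*+Cd^{-1/2}\right)^T.$$

*Proof.* See Appendix A. □

For the converse, two players control disjoint nonempty groups $\mathcal K_1,\mathcal K_2$. Each may send $O(\ln d)$ control bits per round. The players have independent inputs. The input of player $j$ includes $U_j=O_j\operatorname{diag}(1,-1,1,\dots)O_j^{\mathrm T}$, where $O_j$ is Haar distributed on $SO(d)$. For $q\in(0,1)$, define

$$A_j=(I-qU_j)(I+qU_j)^{-1},\qquad \boldsymbol w^\circ=(A_1+A_2)^{-1}\boldsymbol b. \tag{8}$$

The eigenvalues of $A_j$ are $a^{\pm1}$, where $a=(1+q)/(1-q)$. The public vector $\boldsymbol b$ is *admissible* if $2/a\le\|\boldsymbol b\|\le6a$. The next lemma says that even exponentially many guesses do not reliably locate $\boldsymbol w^\circ$.

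**Lemma 2.** *Fix $q$ and $H\ge1$, and let $\lambda=\Lambda(q^2;p_{\mathcal K_1},p_{\mathcal K_2})$. For every $S\ge1$ there are $r,\varepsilon\in(0,1]$ with $r^2\varepsilon\ge\lambda^S/(CS^2)$ such that the following holds for all large $d$. Take any admissible $\boldsymbol b$ and any $S$-round scheme, with public record $\Pi$. If $\mathcal L_j$ is a set of at most $H^d$ points determined by $(U_j,\Pi)$, then*

$$\Pr\{\operatorname{dist}(\boldsymbol w^\circ,\mathcal L_1\cup\mathcal L_2)>r\}\ge\varepsilon.$$

*The threshold on $d$ does not depend on the rest of the players' inputs.*

*Proof.* See Appendix B. □

**Lemma 3.** *If two disjoint groups each have total weight at least $\bar\alpha>0$, then*

$$\underline\lambda(\alpha)\ge\Lambda\big(\theta(\bar\kappa);p_{\mathcal K_1},p_{\mathcal K_2}\big),\qquad \bar\kappa=1+2\bar\alpha(\kappa-1).$$

*Proof.* See Appendix C. □

These lemmas give the main result.

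**Theorem 1.** *Under Assumptions 1 and 2, for every $K\ge2$,*

$$\sup_\alpha\underline\lambda(\alpha)=\sup_\alpha\overline\lambda(\alpha)=\lambda^*.$$

*For $K=2$, both suprema are attained at equal dataset sizes.*

*Proof.* Lemma 1 gives $\overline\lambda(\alpha)\le\lambda^*$. For the converse, apply Lemma 3 with $\mathcal K_j=\{j\}$ and $\alpha_1=\alpha_2\to1/2$. For $K=2$, take $\alpha_1=\alpha_2=1/2$. □

The second result treats the equal dataset sizes assumed in [1].

**Theorem 2.** *Fix $\kappa$, $p_1$ and $\delta>0$. There is $K_0$ with the following property. If Assumptions 1 and 2 hold, $K\ge K_0$, $\alpha_k=1/K$, and the devices fade independently, then $\underline\lambda(\alpha)$ and $\overline\lambda(\alpha)$ both lie within $\delta$ of*

$$\max\{\theta(\kappa),\,1-p_1\}.$$

*Proof.* See Appendix D. □

The converse uses the channel only through its mutual information. It therefore also covers two equally weighted workers with error-free links of $R$ bits per coordinate, where it gives the factor $\theta+(1-\theta)4^{-R}$. This exceeds $\max\{\theta,4^{-R}\}$ for every finite $R>0$. Thus the lossless threshold behaviour found for one worker in [10] fails for two.

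## IV. Numerical Results

The table evaluates both formulas for $\kappa=9$, so that $\theta=1/4$. Smaller values mean faster convergence.

| Links | $(p_1,p_2)$ | Theorem 1 | Theorem 2 |
|---|---|---|---|
| All 0 dB, no fading | (0.500, 0.500) | 0.625 | 0.500 |
| One 0 dB, other SNRs $\to\infty$ | (0.500, 1) | 0.556 | 0.500 |
| All 10 dB, Rayleigh fading | (0.799, 0.799) | 0.401 | 0.250 |
| All 10 dB, no fading | (0.909, 0.909) | 0.318 | 0.250 |

The first two rows show that improving every link except the weakest gains little. In the last two rows $p_1\ge1-\theta$, so a large balanced network already reaches the noiseless rate.

## V. Conclusion

We determined the optimal convergence rate of FL over OMA fading channels for the least favourable dataset sizes and for large balanced networks. In both cases uncoded channel-weighted transmission is optimal at every SNR, and the weakest links still limit learning. The formulas are exact as $d\to\infty$, and the schemes use exact local proximal steps. For a general prescribed $\alpha$, Lemmas 1 and 3 give bounds that need not coincide.

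## Appendix A: Proof of Lemma 1

Write $\theta=q^2=\theta(\kappa)$ and $\tau_k=1-(1-\lambda^*)/p_k$. The characteristic equation of (7) gives $\tau_1\tau_2=\theta^2$. Hence $0<\tau_1\le\theta\le\tau_2\le\tau_k$ for $k\ge2$. Put

$$\nu=\frac{\tau_1}{\theta}=\frac{\theta}{\tau_2},\qquad \rho=\frac{\alpha_1}{1-\alpha_1},\qquad \varphi(x)=\operatorname{artanh}(\sqrt\nu\tanh x).$$

Let $x_\pm=-\frac12\ln\rho\pm\frac14\ln\kappa$. Define $\eta\in(-1,1)$ by $\operatorname{artanh}(\sqrt\nu\eta)=\frac12[\varphi(x_+)+\varphi(x_-)]$. The forms of device 1 are

$$\mathsf u_1=(\boldsymbol w-\rho\boldsymbol g)-\eta(\boldsymbol w+\rho\boldsymbol g),\qquad \mathsf v_1=(\boldsymbol w+\rho\boldsymbol g)-\nu\eta(\boldsymbol w-\rho\boldsymbol g). \tag{9}$$

*Step 1: Each $\Phi_k$ is $q$-Lipschitz.* For any two points, $\nabla F_k(\boldsymbol w)-\nabla F_k(\boldsymbol w')=G(\boldsymbol w-\boldsymbol w')$ for a symmetric $G$ with spectrum in $[\mu,L]$. To see this, average the Hessian of a mollification along the segment and pass to a limit. It thus suffices to show that $|\mathsf u_k(1,g)/\mathsf v_k(1,g)|\le q$ for $g\in[\mu,L]$.

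For $k\ge2$ this follows from $\mu L=1$. For $k=1$, let $x=-\frac12\ln(\rho g)\in[x_-,x_+]$. Then

$$\sqrt\nu\,\frac{\mathsf u_1(1,g)}{\mathsf v_1(1,g)}=\tanh\left(\varphi(x)-\frac{\varphi(x_+)+\varphi(x_-)}2\right).$$

The derivative $\varphi'(x)=\sqrt\nu/(1+(1-\nu)\sinh^2x)$ is even and nonincreasing in $|x|$. Therefore $\varphi(x_+)-\varphi(x_-)\le2\varphi(\frac14\ln\kappa)=2\operatorname{artanh}(\sqrt\nu q)$, which proves the claim.

*Step 2: A balance inequality.* Suppose that $\sum_k\alpha_k\boldsymbol g_k=0$, and evaluate the forms at $(\boldsymbol w,\boldsymbol g_k)$. Let $J=\|\boldsymbol w+\rho\boldsymbol g_1\|^2-\nu\|\boldsymbol w-\rho\boldsymbol g_1\|^2$. Since $\nu\le1$, the function $\|\boldsymbol w-\boldsymbol g\|^2-\nu\|\boldsymbol w+\boldsymbol g\|^2$ is convex in $\boldsymbol g$. Jensen's inequality gives

$$\sum\nolimits_{k\ge2}\alpha_k\left(\tau_k\|\mathsf u_k\|^2-\theta\|\mathsf v_k\|^2\right)\ge(1-\alpha_1)\tau_2J.$$

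Expanding (9) gives $\tau_1\|\mathsf u_1\|^2-\theta\|\mathsf v_1\|^2=-\theta(1-\nu\eta^2)J$. Set $\omega_1=(1-\alpha_1)/(\nu(1-\nu\eta^2))$ and $\omega_k=\alpha_k$ for $k\ge2$. Then

$$\theta\sum\nolimits_k\omega_k\|\mathsf v_k\|^2\le\sum\nolimits_k\omega_k\tau_k\|\mathsf u_k\|^2. \tag{10}$$

*Step 3: Contraction.* Given the gain, $\hat{\boldsymbol r}_k$ equals $\beta_k\boldsymbol r_k$ plus centered noise of total variance $\beta_k(1-\beta_k)s_k^2$. Conditionally on the earlier rounds, therefore,

$$\mathbb E\hat{\boldsymbol r}_k=p_k\boldsymbol r_k,\qquad \mathbb E\|\hat{\boldsymbol r}_k\|^2\le p_ks_k^2\le p_k\left(\|\boldsymbol r_k\|^2+B_t^2/d\right). \tag{11}$$

Let $\boldsymbol z_k^*=\mathsf u_k(\boldsymbol w^*,\nabla F_k(\boldsymbol w^*))$ and $\boldsymbol e_k=\boldsymbol z_k^t-\boldsymbol z_k^*$. By (11),

$$\mathbb E\|\boldsymbol e_k+\hat{\boldsymbol r}_k\|^2\le(1-p_k)\|\boldsymbol e_k\|^2+p_k\|\boldsymbol e_k+\boldsymbol r_k\|^2+B_t^2/d.$$

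Evaluate the forms at $(\boldsymbol w^t-\boldsymbol w^*,\boldsymbol g_k^t-\nabla F_k(\boldsymbol w^*))$. Then $\mathsf u_k=\boldsymbol e_k$, and Step 1 gives $\|\boldsymbol e_k+\boldsymbol r_k\|^2\le\theta\|\mathsf v_k\|^2$. Let $V_t=\sum_k\omega_k\|\boldsymbol e_k\|^2/p_k$. Since $1-p_k+p_k\tau_k=\lambda^*$, inequality (10) yields

$$\mathbb EV_{t+1}\le\lambda^*\,\mathbb EV_t+C\,\mathbb EB_t^2/d.$$

The residual vanishes at $\boldsymbol z^*$, so $\|\boldsymbol r^t\|^2\le CV_t$. Step (e) and (11) then give $\mathbb EB_{t+1}^2\le C\,\mathbb E[V_t+B_t^2/d]$. Hence $\mathbb E[V_t+B_t^2/\sqrt d]$ is multiplied by at most $\lambda^*+Cd^{-1/2}$ per round. Finally, $F(\boldsymbol w^t)-F^*\le CV_t$. □

## Appendix B: Proof of Lemma 2

Write $\theta=q^2$, $j'=3-j$ and $\mathcal N_x=\mathcal N(0,xI/d)$. Let $W_2$ be the quadratic Wasserstein distance. Besides the entropy power inequality, we use three known facts.

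- **(F1)** For any $\sigma$-field $\mathcal G$, one can couple $U_j$ with a copy $U'$ independent of $\mathcal G$ so that $\mathbb E\|U_j-U'\|_F^2\le C\,I(U_j;\mathcal G)/d$. This is the transport inequality implied [21] by the log-Sobolev inequality on $SO(d)$ [20, Ch. 5], applied conditionally on $\mathcal G$.
- **(F2)** Let $\Sigma_s$ be the conditional covariance of a bounded vector $X$, given side information and $\sqrt sX+\mathcal N(0,I)$. Then $\frac{\mathrm d}{\mathrm ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\|\Sigma_s\|_F^2$ [22].
- **(F3)** For laws $P,Q$ with bounded second moments and fixed $\zeta>0$, the differential entropies of $P*\mathcal N_\zeta$ and $Q*\mathcal N_\zeta$ differ by at most $C_\zeta\,d\,W_2(P,Q)$ [23].

Until Step 5 the gains are fixed. We write $X\approx Y$ if $\mathbb E\|X-Y\|^2=O(d^{-c})$ for some $c>0$, and use $\lesssim$ for an inequality up to such an error. Asymptotic estimates may depend on the number of rounds. They are uniform over schemes, inputs, admissible $\boldsymbol b$ and bounded sets of gains.

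*Step 1: An auxiliary iteration.* By (8), the vectors $\boldsymbol z_j^\circ=(I-A_j)\boldsymbol w^\circ$ satisfy

$$\boldsymbol z_j^\circ=qU_j(\boldsymbol b+\boldsymbol z_{j'}^\circ)=(I+A_{j'})\boldsymbol w^\circ-\boldsymbol b. \tag{12}$$

Append $n$ fictitious rounds, where $n\ge2$ is even. Let $\mathcal F_0$ contain the shared randomness, including the noise of devices outside both groups. Starting from $\boldsymbol z_j^0=0$, define

$$X_j^t=qU_j(\boldsymbol b+\boldsymbol z_{j'}^t),\qquad \boldsymbol z_j^{t+1}=\mathbb E[X_j^t\mid\mathcal F_{t+1}],\qquad \boldsymbol v_j^t=\boldsymbol z_j^{t+1}-\boldsymbol z_j^t.$$

These vectors have norm at most $C$. Here $\mathcal F_{t+1}$ adds one message $Y_j^t$ from each player.

- For $t<S$, the message contains that player's channel outputs and control bits.
- For $t\ge S$, it contains $X_j^t$ plus independent $\mathcal N_{1/d}$ noise.
- In both cases it also contains $\sqrt sX_j^t+\mathcal N(0,I)$, which the scheme itself does not use.

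Each message is generated from one input and the past. By induction, the two pairs (input, next message) are independent given $\mathcal F_t$. By (F2), a deterministic $s\le\sqrt d$ can be chosen for each $j,t$ so that

$$\mathbb E\|\operatorname{Cov}(X_j^t\mid\mathcal F_{t+1})\|_F^2\le Cd^{-1/2}. \tag{13}$$

Given any past, $Y_j^t$ carries $O(d\ln d)$ nats about its sender's input. For $t<S$, the Gaussian capacity formula improves this to

$$-\tfrac d2\ln(1-\beta_{\mathcal K_j}^t)+O(\sqrt d). \tag{14}$$

*Step 2: Each update creates fresh Gaussian uncertainty.* Call a bounded vector $\boldsymbol v$ *diffuse* given $\mathcal F$ if $\|\mathbb E[\boldsymbol v\boldsymbol v^{\mathrm T}\mid\mathcal F]\|_{\rm op}\approx0$. The trace is bounded, so the Frobenius norm gives the same notion. We prove by induction that $X_j^t-\boldsymbol z_j^t$ is diffuse given $\mathcal F_t$, and that

$$W_2\Big(\operatorname{Law}(X_j^{t+1}\mid\mathcal F_{t+1}),\ \operatorname{Law}(X_j^t\mid\mathcal F_{t+1})*\mathcal N_{\theta\|\boldsymbol v_{j'}^t\|^2}\Big)\approx0. \tag{15}$$

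For a fixed unit vector $\boldsymbol u$, we have $\mathbb E(\boldsymbol u^{\mathrm T}U_j\boldsymbol u)^2=O(1/d)$. The component of $U_j\boldsymbol u$ orthogonal to $\boldsymbol u$ has a uniform direction. Thus $U_j\boldsymbol u$ is within $O(d^{-1/2})$ of $\mathcal N_1$ in $W_2$, which gives diffuseness at $t=0$.

Assume diffuseness at time $t$. By conditional Jensen, $\boldsymbol v=\boldsymbol v_{j'}^t$ is diffuse given $\mathcal F_t$. Let $\tilde X$ be $X_j^t$ plus fresh $\mathcal N_{1/d}$ noise. Apply (F1) to $\mathcal G=\sigma(\mathcal F_t,Y_j^t,\tilde X)$, drawing $U'$ from $(\mathcal G,U_j)$ with fresh randomness. Then $\Delta=U_j-U'$ satisfies $\mathbb E\|\Delta\|_F^2=O(\ln d)$ and $\|\Delta\|_{\rm op}\le2$.

Given $\mathcal F_t$, the matrix $\Delta$ is independent of $\boldsymbol v$. With $\Sigma=\mathbb E[\boldsymbol v\boldsymbol v^{\mathrm T}\mid\mathcal F_t]$, we obtain

$$\mathbb E\|\Delta\boldsymbol v\|^2=\mathbb E\operatorname{tr}(\Delta^2\Sigma)\le2\sqrt{\mathbb E\|\Delta\|_F^2\;\mathbb E\|\Sigma\|_F^2}=O(d^{-c}).$$

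Consequently $X_j^{t+1}=X_j^t+qU_j\boldsymbol v\approx\tilde X+qU'\boldsymbol v$. Since $U'$ is independent of $(\mathcal F_{t+1},\tilde X)$, this proves (15). Together, (13) and (15) give diffuseness at time $t+1$.

Diffuseness also gives $\langle\boldsymbol v_j^t,\boldsymbol z_j^t\rangle\approx0$ and $\langle\boldsymbol v_j^t,\boldsymbol b\rangle\approx0$. Put $e_0=\theta\|\boldsymbol b\|^2/(1-\theta)$ and $e_j^t=e_0-\|\boldsymbol z_j^t\|^2$. As $U_j$ is orthogonal,

$$\|\boldsymbol v_j^t\|^2\approx e_j^t-e_j^{t+1},\qquad \operatorname{tr}\operatorname{Cov}(X_j^t\mid\mathcal F_{t+1})\approx e_j^{t+1}-\theta e_{j'}^t. \tag{16}$$

By induction $e_j^t\gtrsim0$, so we may replace $e_j^t$ by its positive part.

*Step 3: The entropy recursion.* Fix $\zeta>0$ and put $\tilde e_j^t=e_j^t+\zeta/(1-\theta)$. Normalize entropy power so that $\mathcal N_x$ has power $x$. Let $N_j^t$ and $\hat N_j^t$ be the entropy powers of

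$$\operatorname{Law}(X_j^t\mid\mathcal F_t)*\mathcal N_\zeta\qquad\text{and}\qquad\operatorname{Law}(X_j^t\mid\mathcal F_{t+1})*\mathcal N_\zeta,$$

respectively. Both lie in $[\zeta,C]$. Define $\ell_j^0=\tilde e_j^0$ and $\ell_j^{t+1}=\hat N_j^t+\theta\tilde e_{j'}^t$. Then

$$\ell_j^t\lesssim\tilde e_j^t,\qquad \ell_j^t\lesssim N_j^t+\theta\tilde e_{j'}^t. \tag{17}$$

The first inequality follows from (16), because entropy power is at most total variance. For the second, (15), (16), (F3) and the entropy power inequality give $N_j^{t+1}\gtrsim\hat N_j^t+\theta(\tilde e_{j'}^t-\tilde e_{j'}^{t+1})$. At $t=0$ we use $N_j^0\approx\theta\|\boldsymbol b\|^2+\zeta$.

For $t<S$, abbreviate $\beta_j=\beta_{\mathcal K_j}^t$ and $M_t=M(\theta;\beta_1,\beta_2)$. By (14) and (17),

$$\mathbb E[\ln\hat N_j^t\mid\mathcal F_t]\ge\ln\big((1-\beta_j)N_j^t\big)-o(1),$$

$$(1-\beta_j)N_j^t+\theta\tilde e_{j'}^t\gtrsim(1-\beta_j)\ell_j^t+\theta\beta_j\ell_{j'}^t=(M_t\ell^t)_j.$$

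Let $\omega^t=\mathbf 1^{\mathrm T}M_{S-1}\cdots M_t$, with $\omega^S=\mathbf 1^{\mathrm T}$. Given $\mathcal F_t$, the quantity $\ln(\omega^{t+1}\ell^{t+1})$ is convex and nondecreasing in $(\ln\hat N_1^t,\ln\hat N_2^t)$. All arguments of the logarithms are bounded away from zero. Jensen's inequality therefore gives

$$\mathbb E\ln(\omega^{t+1}\ell^{t+1})\ge\mathbb E\ln(\omega^t\ell^t)-o(1).$$

With $m=\omega^0\mathbf 1\in[2\theta^S,2]$, summing over $t$ yields

$$\mathbb E\ln(\tilde e_1^S+\tilde e_2^S)\ge\ln(\tilde e_1^0m)-o(1).$$

The logarithm on the left is at most $\ln(2\tilde e_1^0)$. It therefore exceeds $\ln(\tilde e_1^0m)-1$ with probability at least $(1-o(1))/(1+S\ln(1/\theta))$. Also, (16) gives $e_j^S\gtrsim e_j^{S+1}\gtrsim\theta e_{j'}^S$. Taking $\zeta$ small relative to $\theta^S$, we conclude that for large $d$,

$$\Pr\{\min\nolimits_je_j^S\ge m/C\}\ge1/(CS). \tag{18}$$

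*Step 4: Lists miss the solution.* In the fictitious rounds, $\boldsymbol z_j^{t+1}\approx X_j^t$. By (12) and contraction, $\|X_j^{S+n}-\boldsymbol z_j^\circ\|\lesssim Cq^n$.

In these rounds (16) also gives $e_j^{t+1}\approx\theta e_{j'}^t$. The Gaussian variances in (15) can thus be replaced by $\mathcal F_S$-measurable ones, whose sum over $S\le t<S+n$ is $\approx\theta(1-\theta^n)e_{j'}^S$. Conditioning (15) additionally on $U_{j'}$ changes nothing, by conditional independence. Since $W_2^2$ is jointly convex and does not increase under convolution, averaging and iterating (15) gives

$$W_2\Big(\operatorname{Law}(X_j^{S+n}\mid\mathcal F_S,U_{j'}),\ \operatorname{Law}(X_j^S\mid\mathcal F_S)*\mathcal N_{\theta(1-\theta^n)e_{j'}^S}\Big)\approx0. \tag{19}$$

Suppose that $\operatorname{dist}(\boldsymbol w^\circ,\mathcal L_{j'})\le r$. By (12), $\boldsymbol z_j^\circ$ lies in one of $H^d$ balls of radius $(1+a)r$ determined by $(\mathcal F_S,U_{j'})$. Any law convolved with $\mathcal N_x$ gives a ball of radius $R$ mass at most $(\mathrm eR^2/x)^{d/2}$.

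Take $r^2=m/C$ with $C$ large enough in terms of $q$ and $H$. On the event in (18), the second law in (19) gives the doubled balls total mass at most $2^{-d}$. The coupling error exceeds $(1+a)r$ with probability at most $Cq^{2n}/r^2+o(1)$. Choosing first $n$ and then $d$ large, we obtain

$$\Pr\{\operatorname{dist}(\boldsymbol w^\circ,\mathcal L_1\cup\mathcal L_2)^2>m/C\}\ge1/(CS). \tag{20}$$

*Step 5: Averaging over the gains.* Independence over rounds gives $\mathbb Em=\mathbf 1^{\mathrm T}(\mathbb EM_0)^S\mathbf 1\ge\lambda^S$. Since $m\in[2\theta^S,2]$, some $m_0$ satisfies $m_0\Pr\{m\ge m_0\}\ge\lambda^S/(CS)$. Apply (20) on a bounded set of gains carrying at least half of the event $\{m\ge m_0\}$. The lemma follows with $r^2=m_0/C$ and $\varepsilon=\Pr\{m\ge m_0\}/(CS)$. □

## Appendix C: Proof of Lemma 3

Fix $q$ with $q^2<\theta(\bar\kappa)$, so that $a<\sqrt{\bar\kappa}$. Let $R_0=3a^2+2$. We need a smooth cutoff $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|\boldsymbol u\|\le R_0$ and $0$ for $\|\boldsymbol u\|\ge R_1$.

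Take $\chi(\boldsymbol u)=g(\ln\|\boldsymbol u\|)$. For symmetric $B$, the Hessian of $\frac12\chi(\boldsymbol u)\boldsymbol u^{\mathrm T}B\boldsymbol u$ differs from $\chi B$ by at most $3\|B\|(|g'|+|g''|)$. Choose $R_1>R_0$, independent of $d$, so that $g$ can vary slowly enough to make this less than $1/a-\bar\kappa^{-1/2}$ whenever $\|B\|\le a$.

Fix $S$. Take $\lambda,r,\varepsilon$ from Lemma 2 with $H=6R_1$, and put $\delta=r/R_1$. Let $\mathcal C$ be a maximal $\delta$-separated subset of the ball of radius $R_0-1$. We call its points *sites*.

*Step 1: Losses with decoys.* An input of depth $0$ is a matrix $U$, distributed as in (8), with associated function $\psi(\boldsymbol w)=\frac12\boldsymbol w^{\mathrm T}A\boldsymbol w$. An input of depth $n$ consists of $U$ and independent marks $(\xi_c)_{c\in\mathcal C}$. With probability $\pi=(5R_1)^{-d}$, site $c$ is *active* and its mark is an independent input of depth $n-1$. Otherwise the mark is empty. Denote the law of a depth-$n$ input by $\mathsf P_n$.

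An active site is *isolated* if no other active site lies within distance $2R_1\delta$. The function of a depth-$n$ input is

$$\psi(\boldsymbol w)=\tfrac12\boldsymbol w^{\mathrm T}A\boldsymbol w+\delta^2\sum\nolimits_{c\text{ isolated}}D_c\big((\boldsymbol w-c)/\delta\big), \tag{21}$$

where, with $A_c$ and $\psi_c$ the matrix and function of the mark $\xi_c$,

$$D_c(\boldsymbol u)=\psi_c(\boldsymbol u)-\tfrac12\boldsymbol u^{\mathrm T}A_c\boldsymbol u+\tfrac12\chi(\boldsymbol u)\,\boldsymbol u^{\mathrm T}(A_c-A)\boldsymbol u.$$

By induction, the summands in (21) have disjoint supports inside the ball of radius $R_0$, and the Hessian of $\psi$ has spectrum in $[\bar\kappa^{-1/2},\bar\kappa^{1/2}]$. By a volume bound, a given active site fails to be isolated with probability at most

$$\pi(4R_1+1)^d=o(1). \tag{22}$$

Given inputs with functions $\psi_1,\psi_2$, let $\alpha(\mathcal K_j)$ be the weight of group $j$ and assign to each $k\in\mathcal K_j$ the loss

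$$F_k(\boldsymbol w)=\frac\mu2\|\boldsymbol w\|^2+\frac{\mu}{2\alpha(\mathcal K_j)}\left(\sqrt{\bar\kappa}\,\psi_j(\boldsymbol w)-\frac12\|\boldsymbol w\|^2\right)-\frac{\mu\sqrt{\bar\kappa}}2\,\boldsymbol b^{\mathrm T}\boldsymbol w.$$

For the remaining devices, omit the middle term. Every $F_k$ is then $L$-smooth and $\mu$-strongly convex, and $F$ is a positive multiple of $\psi_1+\psi_2-\boldsymbol b^{\mathrm T}\boldsymbol w$. Since $\|\nabla F_k(0)\|\le C$, a fixed rescaling of $\boldsymbol w$ enforces Assumption 1 and changes errors only by a constant factor.

*Step 2: Planting the next problem.* For admissible $\boldsymbol b$, we have $\|\boldsymbol w^\circ\|\le3a^2$. Fix a unit vector $\boldsymbol u_0$, and let $c^\circ$ be the site nearest to $\boldsymbol w^\circ+2\delta\boldsymbol u_0$. Then $\delta\le\|\boldsymbol w^\circ-c^\circ\|\le3\delta$, so

$$\boldsymbol b'=(A_1+A_2)(\boldsymbol w^\circ-c^\circ)/\delta$$

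is again admissible. Define sub-probability measures on pairs of inputs, starting from $\mathsf Q_0^{\boldsymbol b}=\mathsf P_0\otimes\mathsf P_0$. To obtain $\mathsf Q_n^{\boldsymbol b}$, draw a pair from $\mathsf P_n\otimes\mathsf P_n$ and overwrite the two marks at $c^\circ$ with a pair from $\mathsf Q_{n-1}^{\boldsymbol b'}$. Discard the outcome unless $c^\circ$ is isolated in both inputs.

For $\|\boldsymbol u\|\le R_0$, the function $\psi_1+\psi_2-\boldsymbol b^{\mathrm T}\boldsymbol w$ at $\boldsymbol w=c^\circ+\delta\boldsymbol u$ now equals

$$\text{const}+\delta^2\left[\psi_{1,c^\circ}(\boldsymbol u)+\psi_{2,c^\circ}(\boldsymbol u)-\boldsymbol b'^{\mathrm T}\boldsymbol u\right].$$

Let $\boldsymbol u^*$ minimize the bracket. By induction and convexity,

$$\boldsymbol w^*=c^\circ+\delta\boldsymbol u^*,\qquad \|\boldsymbol w^*\|<R_0. \tag{23}$$

Put $\varepsilon_0=\varepsilon/4$ and $\Gamma=\delta^2\varepsilon/16$. We claim that the following holds for all large $d$, simultaneously for all $n$. For every admissible $\boldsymbol b$, every $nS$-round scheme, and all sets $\mathcal A_1,\mathcal A_2$ with $\mathsf P_n(\mathcal A_j)\ge1-\varepsilon_0$,

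$$\int_{\mathcal A_1\times\mathcal A_2}\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w^*\|^2\,\mathrm d\mathsf Q_n^{\boldsymbol b}\ge\Gamma^{n+1}. \tag{24}$$

For $n=0$, apply Lemma 2 to a silent scheme with the list $\{\hat{\boldsymbol w}\}$. This gives the lower bound $r^2(\varepsilon-2\varepsilon_0)\ge\Gamma$. Steps 3 and 4 pass from $n-1$ to $n$. All their estimates are uniform in $n$.

*Step 3: The first $S$ rounds miss the planted site.* Run these rounds under $\mathsf P_n\otimes\mathsf P_n$. Let $\Pi$ be the record, extended by one bit from each player that indicates membership in $\mathcal A_j$. Let $f_{j,c}$ be the density of the law of $\xi_{j,c}$ given $(U_j,\Pi)$, relative to its prior law. The marks are independent a priori, so

$$\mathbb E\sum\nolimits_c\mathrm{KL}\big(\operatorname{Law}(\xi_{j,c}\mid U_j,\Pi)\,\big\|\,\operatorname{Law}(\xi_{j,c})\big)\le I\big((\xi_{j,c})_c;\Pi\mid U_j\big)\le CSd. \tag{25}$$

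Let $\mathcal L_j$ consist of the sites with $\mathsf P_{n-1}\{f_{j,c}<3/4\}>\varepsilon_0/2$. Relative entropy dominates $\int(\sqrt f-1)^2$, so each such site contributes at least $\pi\varepsilon_0/200$ to the sum in (25). By Markov's inequality, $|\mathcal L_j|\le(6R_1)^d$ with probability $1-o(1)$.

Apply Lemma 2, replacing any oversized list by the empty list. Since $\|c^\circ-\boldsymbol w^\circ\|\le3\delta\le r$, we obtain

$$\Pr\{c^\circ\notin\mathcal L_1\cup\mathcal L_2\}\ge\varepsilon-o(1). \tag{26}$$

*Step 4: Restarting at the smaller scale.* The likelihood of $\Pi$ factors as $\phi_1\phi_2$, where $\phi_j$ depends only on $\Pi$ and input $j$. For an active mark $x$, define

$$\tilde f_j(x)=\frac{\mathbb E\left[\phi_j\,1\{c^\circ\text{ is isolated in input }j\}\mid U_j,\ \xi_{j,c^\circ}=x\right]}{\mathbb E[\phi_j\mid U_j]}.$$

The expectations are over the prior marks, with $\Pi$ and $c^\circ$ held fixed. Without the indicator, this ratio is $f_{j,c^\circ}(x)$. Integrating out $\Pi$ shows that $\mathbb E\int(f_{j,c^\circ}-\tilde f_j)\,\mathrm d\mathsf P_{n-1}$ is at most the probability in (22).

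Let $\mathcal A_j'=\{\tilde f_j\ge1/2\}$. Call $(U_1,U_2,\Pi)$ *good* if both membership bits equal $1$ and $\mathsf P_{n-1}(\mathcal A_j')\ge1-\varepsilon_0$ for both $j$. By (22), (26) and Markov's inequality, it is good with probability at least $\varepsilon-2\varepsilon_0-o(1)\ge\varepsilon/4$.

By the factorization and (23), the left side of (24) is at least

$$\delta^2\,\mathbb E\left[1_{\rm good}\int\tilde f_1(x_1)\tilde f_2(x_2)\,\mathcal R(x_1,x_2)\,\mathrm d\mathsf Q_{n-1}^{\boldsymbol b'}(x_1,x_2)\right]. \tag{27}$$

Here $\mathcal R$ is the mean squared error, as an estimate of $\boldsymbol u^*$, of the following $(n-1)S$-round scheme with $(U_1,U_2,\Pi)$ fixed. Player $j$ receives $x_j$. It samples its other marks conditionally on $U_j$, $\Pi$, $\xi_{j,c^\circ}=x_j$ and isolation of $c^\circ$. The factorization makes the two samples conditionally independent, so no communication is needed. The players then continue the original scheme, and the PS outputs $(\hat{\boldsymbol w}-c^\circ)/\delta$.

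On $\mathcal A_1'\times\mathcal A_2'$ we have $\tilde f_1\tilde f_2\ge1/4$. By the induction hypothesis, (27) is at least $\delta^2(\varepsilon/4)\Gamma^n/4=\Gamma^{n+1}$. This proves (24).

*Step 5: The rate.* By (24) and strong convexity, $\mathcal E_{d,nS}\ge\Gamma^{n+1}/C$ for every $n$, once $d$ is large. Since $\mathcal E_{d,T}$ is nonincreasing in $T$,

$$\underline\lambda(\alpha)\ge\Gamma^{1/S}\ge\lambda\,(CS^2)^{-1/S}.$$

Letting $S\to\infty$ and then $q^2\uparrow\theta(\bar\kappa)$ completes the proof. □

## Appendix D: Proof of Theorem 2

*Converse.* The matrix (7) is nonnegative and its row sums are at least $\theta$. Hence $\Lambda(\theta;x,y)\ge\max\{\theta,1-x\}$. Lemma 3 with the groups $\{1\}$ and $\{2\}$ gives $\underline\lambda\ge1-p_1$. With two groups of $\lfloor K/2\rfloor$ devices it gives $\underline\lambda\ge\theta(\bar\kappa)$, and $\bar\kappa\to\kappa$ as $K\to\infty$.

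*Achievability.* Use the forms $\boldsymbol w-\boldsymbol g$ and $\boldsymbol w+\boldsymbol g$ for every device, so that each $\Phi_k$ is $q$-Lipschitz with $q^2=\theta(\kappa)$. Device $k$ now keeps a private state $\tilde{\boldsymbol z}_k^t$, which the PS tracks by $\boldsymbol z_k^t$. Starting from zero, set

$$\tilde{\boldsymbol z}_k^{t+1}=\Phi_k(2\boldsymbol w^t-\tilde{\boldsymbol z}_k^t),\qquad \boldsymbol r_k^t=\tilde{\boldsymbol z}_k^{t+1}-\boldsymbol z_k^t.$$

The residual is sent and $\boldsymbol z_k^t$ is updated as in steps (c) and (d), with a separate bound $B_k^t$ for each device. The PS broadcasts

$$\boldsymbol w^{t+1}=\frac1K\sum\nolimits_k\left(\boldsymbol z_k^t+\hat{\boldsymbol r}_k^t/p_k\right). \tag{28}$$

Starting from $B_k^0=D^0=C$, the bounds are

$$D^{t+1}=q\left(D^t+2\|\boldsymbol w^{t+1}-\boldsymbol w^t\|\right),\qquad B_k^{t+1}=s_k^t+\|\hat{\boldsymbol r}_k^t\|+D^{t+1}. \tag{29}$$

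They are valid because, by induction, $\|\tilde{\boldsymbol z}_k^{t+1}-\tilde{\boldsymbol z}_k^t\|\le D^t$ and

$$\|\boldsymbol r_k^{t+1}\|\le\|\boldsymbol r_k^t-\hat{\boldsymbol r}_k^t\|+D^{t+1}. \tag{30}$$

Fix $\lambda\in(\max\{q^2,1-p_1\},1)$ and define

$$\|x\|_\lambda^2=\sum\nolimits_{t\le T}\lambda^{-t}\,\frac1K\sum\nolimits_k\mathbb E\|x_k^t\|^2,$$

where a sequence without the index $k$ is repeated $K$ times. The constants below do not depend on $K$.

Let $\boldsymbol e_k^t=\tilde{\boldsymbol z}_k^t-\boldsymbol w^*+\nabla F_k(\boldsymbol w^*)$ and $\boldsymbol\xi^t=\boldsymbol w^t-\frac1K\sum_k\tilde{\boldsymbol z}_k^t$. Reflection of $K$ vectors about their mean is an isometry, and $q^2<\lambda$. Together with (29), this gives

$$\|\boldsymbol e\|_\lambda+\|\boldsymbol w-\boldsymbol w^*\|_\lambda+\|D\|_\lambda\le C\left(1+\|\boldsymbol\xi\|_\lambda\right). \tag{31}$$

By (11), the conditional mean of $\|\boldsymbol r_k^t-\hat{\boldsymbol r}_k^t\|^2$ is at most $(1-p_1)\|\boldsymbol r_k^t\|^2+(B_k^t)^2/d$. Since $1-p_1<\lambda$, relations (29) and (30) yield

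$$\|s\|_\lambda\le C\left(1+\|D\|_\lambda+d^{-1/2}\|B\|_\lambda\right),\qquad \|B\|_\lambda\le C\left(1+\|s\|_\lambda+\|D\|_\lambda\right).$$

For large $d$, these inequalities and (31) imply $\|s\|_\lambda\le C(1+\|\boldsymbol\xi\|_\lambda)$.

Finally, by (11) and (28), $\boldsymbol\xi^{t+1}$ is the average of the $K$ vectors $\hat{\boldsymbol r}_k^t/p_k-\boldsymbol r_k^t$. These are conditionally independent and centered, so $\|\boldsymbol\xi\|_\lambda\le CK^{-1/2}\|s\|_\lambda$. For large $K$, all these norms are therefore bounded uniformly in $T$. In particular, $\mathbb E[F(\boldsymbol w^T)]-F^*\le C\lambda^T$. □
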